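\documentclass[english]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathcal{C}}
\newcommand\M{\mathcal{M}}
\newcommand\tto{\rightrightarrows}
\newcommand\Pw{\Phi_{\textup{w}}}
\newcommand\tPw{\widetilde\Phi_{\textup{w}}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Sharp first-order coderivative estimates for frontier mappings in multiobjective bilevel optimization}
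\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value function approach to multiobjective bilevel optimization requires coderivatives of a lower-level frontier mapping. Hoff and Mehlitz stated a first-order estimate for the weak frontier mapping and strictly positive arguments. We show that it can fail for nonconvex problems, since distant points dominating the reference point contribute normals of their own. We identify the missing term and prove an estimate for the frontier mapping, its graphical closure, and the weak frontier mapping. For Lipschitz-like constraints and under two pointbased conditions on the lower-level multipliers, it holds for all arguments without convexity, and it is exact if multipliers are unique. For the weak frontier mapping, the result is optimal among estimates depending monotonically on first-order data: the bound cannot be reduced, and no nontrivial bound exists if one of the two conditions fails.
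\end{abstract}

\noindent\textbf{MSC:} 49J52, 49J53, 90C29, 90C31

\section{Introduction}

The subject of this paper is the parametric multiobjective optimization problem
\begin{equation}\label{eq:P}\tag{P$(x)$}
	\min_y{}_{\C}\{f(x,y)\mid y\in\Gamma(x)\}.
\end{equation}
Here, $f\colon\R^n\times\R^m\to\R^q$ is locally Lipschitz continuous, $\Gamma\colon\R^n\tto\R^m$ has a closed graph, and the ordering cone $\C\subset\R^q$ is closed, convex, and pointed with $\intr\C\neq\emptyset$. We set
\[
	\Sigma(x):=f(x,\Gamma(x)),\qquad L(x,z):=\Sigma(x)\cap(z-\C).
\]
The frontier mapping $\Phi$, the weak frontier mapping $\Pw$, and the intermediate mapping $\overline\Phi$ from \cite{HM} are given by
\begin{gather*}
	\Phi(x):=\{z\mid L(x,z)=\{z\}\},\qquad
	\Pw(x):=\{z\in\Sigma(x)\mid\Sigma(x)\cap(z-\intr\C)=\emptyset\},\\
	\gph\overline\Phi:=\cl\gph\Phi.
\end{gather*}
Throughout, $\widehat\Phi$ stands for any one of them. If \eqref{eq:P} is the lower level of a bilevel problem with objective $F\colon\R^n\times\R^m\to\R^p$, ordering cone $\mathcal K$ of the same type as $\C$, and closed constraint set $X$, then the value function reformulation reads
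\begin{equation}\label{eq:VFR}\tag{VFR}
	\min_{x,y}{}_{\mathcal K}\{F(x,y)\mid x\in X,\ f(x,y)\in\widehat\Phi(x),\ y\in\Gamma(x)\}.
\end{equation}
Optimality conditions for \eqref{eq:VFR} involve the coderivative $D^*\widehat\Phi(\bar x,\bar z)(z^*)$ at an argument $z^*$ which is not known in advance. One therefore needs estimates in terms of $f$ and $\Gamma$ for \emph{all} $z^*\in\R^q$.

Huy, Mordukhovich, and Yao \cite{HMY} estimated $D^*\Phi$ for $z^*$ in the interior of the dual cone $\C^*$, see also \cite{XLLY}. Estimates with unrestricted argument are stated in \cite{Xue} and \cite{LZ}, and the latter has been disproved in \cite[Example~4.1]{HM}. Both concern $\Phi$, whose graph is often not closed. For convex problems, regular coderivatives of profile mappings such as $\Pw+\C$ are computed in \cite{AT}, and a recent study of second-order sensitivity is \cite{BC}.

The work closest to ours is that of Hoff and Mehlitz \cite{HM}. For $w\in\Sigma(\bar x)$ and $\lambda\in\R^q$, let
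\[
	\Delta(w,\lambda):=\left\{x_1^*+x_2^*\,\middle|\,
	\begin{aligned}
		&y\in\Gamma(\bar x),\ f(\bar x,y)=w,\\
		&(x_1^*,y^*)\in D^*f(\bar x,y)(\lambda),\ x_2^*\in D^*\Gamma(\bar x,y)(y^*)
	\end{aligned}\right\}.
\]
Under local closedness of $\gph\Pw$, local boundedness of $\Gamma$, and the weak domination property, \cite[Theorem~4.4]{HM} asserts
\begin{equation}\label{eq:HM}
	\forall z^*\in\intr\C^*\colon\quad D^*\Pw(\bar x,\bar z)(z^*)\subset\Delta(\bar z,z^*).
\end{equation}
Other arguments are treated in \cite[Theorem~4.8]{HM}, but only for convex problems and in terms of the unknown coderivative of a scalarized solution mapping. Estimates for $\overline\Phi$ are posed as an open problem in \cite[Section~5]{HM}.

Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
	\item Estimate \eqref{eq:HM} is false, even for polynomial $f$ and constant $\Gamma$ (Example~\ref{ex:counter}). Theorem~\ref{thm:main} supplies the missing term, enlarges the set of admissible arguments, and covers $\Phi$, $\overline\Phi$, and $\Pw$ alike. For convex problems, it shows that \eqref{eq:HM} is true.
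	\item Theorem~\ref{thm:all} gives a pointbased first-order estimate for all $z^*\in\R^q$ without convexity, and an exact formula if multipliers are unique. For semialgebraic data, its assumptions hold generically on the full-dimensional part of the frontier (Proposition~\ref{prop:generic}).
	\item Theorem~\ref{thm:sharp} determines the best possible first-order estimate of $D^*\Pw$, at every point where the constraints are Lipschitz-like and for every argument.
\end{enumerate}

Section~\ref{sec:prelim} collects our tools. In Section~\ref{sec:jumps}, we describe the phenomenon which invalidates \eqref{eq:HM}. Section~\ref{sec:estimates} contains the estimates, their sharpness, and an application to \eqref{eq:VFR}. Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $\omega=(x,z)$ for points of $\R^n\times\R^q$, fix $\bar\omega=(\bar x,\bar z)\in\gph\widehat\Phi$, and assume that $\Gamma$ is locally bounded at $\bar x$. After restricting $x$ to a closed ball around $\bar x$, we may assume that $\gph\Gamma$ and $\gph\Sigma$ are compact. Then $L$ has a closed graph and bounded range, and
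\[
	\gph\Phi\subset\gph\widehat\Phi\subset\cl\gph\Pw\subset\gph\Sigma.
\]
Each nonempty set $L(x,z)$ meets $\Phi(x)$, as one sees by minimizing a functional from $\intr\C^*$ over it. The symbol $\cone$ denotes the convex conic hull, with $\cone\emptyset:=\{0\}$.

\subsection{Variational analysis and generalized differentiation}

We use the regular and limiting normal cones $\widehat N$ and $N$ from \cite[Definition~6.3]{RW}, which do not require closedness, and the limiting subdifferential $\partial$. For a mapping $S$, the relation $u\in D^*S(x,w)(\lambda)$ means $(u,-\lambda)\in N_{\gph S}(x,w)$. The following facts are taken from \cite[Chapters~6, 9, and~10]{RW} and \cite[Chapter~3]{Mor}.
\begin{enumerate}[label=(F\arabic*)]
	\item The cone $\widehat N_\Omega(\omega)$ is convex. It consists of the gradients at $\omega$ of those $C^1$ functions which attain their maximum over $\Omega$ at $\omega$. The mapping $N_\Omega$ is outer semicontinuous relative to $\Omega$.
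	\item Let $g,g_1,g_2$ be real-valued and Lipschitz near $\omega$. At this point, we have $\partial g\neq\emptyset$,
	\[
		\partial(-g)\subset-\conv\partial g,\qquad
		\partial\max\{g_1,g_2\}\subset\bigcup_{\tau\in[0,1]}\bigl(\tau\partial g_1+(1-\tau)\partial g_2\bigr),
	\]
	and $g$ is differentiable if $\partial g$ is a singleton. If $\omega$ is a local minimizer of $g$ on a locally closed set $\Omega$, then $0\in\partial g(\omega)+N_\Omega(\omega)$.
	\item Let $g$ be a locally Lipschitz mapping, $D$ a closed set, and $g(\omega)\in D$. If $\eta=0$ is the only $\eta\in N_D(g(\omega))$ with $0\in\partial\ip{\eta}{g}(\omega)$, then
	\[
		N_{g^{-1}(D)}(\omega)\subset\bigcup_{\eta\in N_D(g(\omega))}\partial\ip{\eta}{g}(\omega).
	\]
	\item Let $\gph S$ be locally closed at $(x,w)\in\gph S$. Then $S$ has the Aubin (or Lipschitz-like) property there if and only if $D^*S(x,w)(0)=\{0\}$. We then call $(x,w)$ an \emph{Aubin point}. In this case, there is $\kappa>0$ such that, at all nearby $(x',w')\in\gph S$, the mapping $S$ is inner semicontinuous and $\|u\|\le\kappa\|\lambda\|$ for $u\in D^*S(x',w')(\lambda)$. In particular, the set of Aubin points is open in $\gph S$.
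\end{enumerate}
The chain rule \cite[Theorem~5.2]{BM} yields
\begin{equation}\label{eq:chain}
	\forall w\in\Sigma(\bar x)\ \forall\lambda\in\R^q\colon\quad D^*\Sigma(\bar x,w)(\lambda)\subset\Delta(w,\lambda).
\end{equation}
This is the second part of the proof of \cite[Theorem~4.4]{HM}, which our counterexample does not affect. Our estimates use Lipschitz continuity of $f$ only through \eqref{eq:chain}.

The condition $\Delta(w,0)=\{0\}$ says that $\Gamma$ has the Aubin property at all $(\bar x,y)\in\gph\Gamma$ with $f(\bar x,y)=w$. It makes $(\bar x,w)$ an Aubin point of $\Sigma$. For example, let $f$ and $g$ be $C^1$, and let $\Gamma(x)=\{y\mid g(x,y)\le0\}$ satisfy the Mangasarian--Fromovitz condition at these points. Then $\Delta(w,0)=\{0\}$, and $\Delta(w,\lambda)$ consists of the $x$-gradients of the Lagrangian $\ip{\lambda}{f}+\ip{\mu}{g}$ at its KKT pairs $(y,\mu)$ with $f(\bar x,y)=w$.

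\subsection{Nonlinear scalarization}

Fix $e\in\intr\C$. The set $\Lambda:=\{\lambda\in\C^*\mid\ip{\lambda}{e}=1\}$ is convex and compact, and
\[
	\xi(v):=\max_{\lambda\in\Lambda}\ip{\lambda}{v}
\]
is the Gerstewitz functional, see \cite{GRTZ}. We have $\{\xi\le0\}=-\C$, $\{\xi<0\}=-\intr\C$, $\xi(v+te)=\xi(v)+t$, and $\partial\xi(v)=\{\lambda\in\Lambda\mid\ip{\lambda}{v}=\xi(v)\}$. For $S\colon\R^n\tto\R^q$ with compact graph, the function
\[
	\theta_S(x,z):=\min_{w\in S(x)}\xi(w-z),\qquad\min\emptyset:=\infty,
\]
is lower semicontinuous. It is a parametric relative of the merit functions in \cite{LNY,Han}.

\begin{lemma}\label{lem:merit}
	Let $\theta_S(x,z)=0$, and let $(x,w)$ be an Aubin point of $S$ for each $w\in S(x)\cap(z-\C)$. Then $\theta_S$ is Lipschitz near $(x,z)$. Each element of $\partial\theta_S(x,z)$ has the form $(u,-\lambda)$ where, for one of these $w$,
	\begin{equation}\label{eq:pair}
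		\lambda\in\Lambda,\qquad\ip{\lambda}{z-w}=0,\qquad u\in D^*S(x,w)(\lambda).
	\end{equation}
	Moreover, $N_{\{\theta_S=0\}}(x,z)\subset\R_+\partial\theta_S(x,z)\cup\R_-\conv\partial\theta_S(x,z)$.
\end{lemma}
\begin{proof}
	Let $g(x,z,w)$ be the sum of $\xi(w-z)$ and the indicator function of $\gph S$ at $(x,w)$. The minimizers of $g(x,z,\cdot)$ are the points of $S(x)\cap(z-\C)$. By the parametric minimization rule \cite[Theorem~10.13]{RW}, each subgradient $\zeta$ of $\theta_S$ at $(x,z)$ satisfies $(\zeta,0)\in\partial g(x,z,w)$ for a minimizer $w$, and likewise for horizon subgradients. The sum rule gives
	\begin{align*}
		\partial g(x,z,w)&\subset\{(u,-\lambda,\lambda+\eta)\mid\lambda\in\partial\xi(w-z),\ (u,\eta)\in N_{\gph S}(x,w)\},\\
		\partial^\infty g(x,z,w)&\subset\{(u,0,\eta)\mid(u,\eta)\in N_{\gph S}(x,w)\}.
	\end{align*}
	This proves \eqref{eq:pair} and $\partial^\infty\theta_S(x,z)=\{0\}$. The latter implies Lipschitz continuity, see \cite[Theorem~9.13]{RW}. Since $0\notin\Lambda$, we have $0\notin\conv\partial\theta_S(x,z)$, so (F2) and (F3) yield the last assertion.
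\end{proof}

We call $c\in\C$ \emph{critical} at $(x,w)\in\gph\Sigma$ if some $\lambda\in\Lambda$ satisfies $\ip{\lambda}{c}=0$ and $D^*\Sigma(x,w)(\lambda)\neq\emptyset$.

\begin{lemma}\label{lem:fermat}
	Let $w\in L(x,z)$, and let $(x,w)$ be an Aubin point of $\Sigma$. Assume that $\theta_\Sigma(x,z)\ge0$ or $(x,z)\in\cl\gph\Pw$. Then $\xi(w-z)=0$, and $z-w$ is critical at $(x,w)$.
\end{lemma}
\begin{proof}
	We claim that $\xi(v-z)\ge0$ for all $v\in\Sigma(x)$ near $w$. This is clear in the first case. In the second, choose $(x^k,z^k)\to(x,z)$ in $\gph\Pw$. By (F4), there are $v^k\in\Sigma(x^k)$ with $v^k\to v$, and $\xi(v^k-z^k)\ge0$ passes to the limit.

	Hence, $w$ is a local minimizer of $\xi(\cdot-z)$ on $\Sigma(x)$ with value $0$. By (F2), some $\lambda\in\partial\xi(w-z)$ satisfies $-\lambda\in N_{\Sigma(x)}(w)$. Applying (F3) to $v\mapsto(x,v)$ and $\gph\Sigma$ gives $D^*\Sigma(x,w)(\lambda)\neq\emptyset$.
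\end{proof}

\section{Jump points of frontier mappings}\label{sec:jumps}

We begin with the announced counterexample.

\begin{example}\label{ex:counter}
	Let $n:=m:=1$, $q:=2$, $\C:=\R^2_+$, and
	\[
		f(x,y):=\bigl(y,\,-y(y+1)^2-xy\bigr),\qquad\Gamma(x):=[-2,2].
	\]
	For $\bar x:=0$ and $\bar z:=(0,0)$, we find $L(\bar\omega)=\{(0,0),(-1,0)\}$, so $\bar z\in\Pw(\bar x)$. As $\Gamma$ is constant with compact value, $\gph\Pw$ is closed, and all assumptions of \cite[Theorem~4.4]{HM} hold. The only preimage of $\bar z$ is $y=0$, and $f_y'(0,0)=(1,-1)^\top$. Thus, $\Delta(\bar z,z^*)=\emptyset$ for $z^*:=(2,1)\in\intr\C^*$.

	Each $(x,z)\in\gph\Pw$ near the origin satisfies $z_2\le x$, since otherwise $f(x,-1)=(-1,x)\in z-\intr\C$. It also satisfies $z_1+z_2=O(\|(x,z)\|^2)$. Consequently,
	\[
		-x-2z_1-z_2=(z_2-x)-2(z_1+z_2)\le O(\|(x,z)\|^2).
	\]
	This shows $-1\in D^*\Pw(\bar\omega)(z^*)$, so \eqref{eq:HM} fails.
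\end{example}

The gap lies in \cite[Lemma~4.3]{HM}, where normals to $\gph\Pw$ are taken to be normals to $\gph(\Pw+\C)$. That step needs points of the latter set to be dominated by \emph{nearby} points of the former, a property known as order semicontinuity, see \cite{HMY,LZ}. In the example, the frontier jumps from $(0,0)$ to $(-1,0)$.

\begin{definition}
	A point $(x,z)\in\gph\widehat\Phi$ is a \emph{jump point} of $\widehat\Phi$ if $z$ is isolated in $\widehat\Phi(x)\cap(z-\C)$, but $z\notin\Phi(x)$. By $\mathcal R\subset L(\bar\omega)$, we denote the set of all limits of sequences $w^k\in L(x^k,z^k)\setminus\{z^k\}$, where $(x^k,z^k)\to\bar\omega$ are jump points of $\widehat\Phi$.
\end{definition}

We call \eqref{eq:P} \emph{convex} if $f(x,\cdot)$ is $\C$-convex and $\Gamma(x)$ is convex for all $x$. Then $\Sigma(x)+\C$ is convex. Moreover, $L(x,z)$ is the continuous image of a convex set and, hence, connected.

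\begin{proposition}\label{prop:nojumps}
	We have $\mathcal R=\emptyset$ in each of the following situations:
	\begin{enumerate}
		\item $\widehat\Phi=\Phi$,
		\item $\widehat\Phi=\Pw$, and $L(\omega)$ is connected for all $\omega\in\gph\Pw$ near $\bar\omega$,
		\item $\widehat\Phi=\overline\Phi$, \eqref{eq:P} is convex, and $\Delta(\bar z,0)=\{0\}$.
	\end{enumerate}
\end{proposition}
\begin{proof}
	Case (a) is trivial. Case (b) follows since $\Pw(x)\cap(z-\C)=L(x,z)$ for $z\in\Pw(x)$.

	For (c), we adapt the idea behind the connectedness of convex frontiers, see \cite{Nac}. Let $(x,z)\in\gph\overline\Phi\setminus\gph\Phi$ be so close to $\bar\omega$ that it is an Aubin point of $\Sigma$. As $L(x,z)$ is connected, it contains some $w\neq z$ for which $(x,w)$ is an Aubin point, too. Choose $(x^k,z^k)\to(x,z)$ in $\gph\Phi$ and $w^k\in\Sigma(x^k)$ with $w^k\to w$. On $[0,1]$, the mapping
	\[
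		T_k(t):=(\Sigma(x^k)+\C)\cap\bigl((1-t)z^k+tw^k-\C\bigr)
	\]
	has nonempty values and a compact, convex graph. It is therefore continuous; for lower semicontinuity, form convex combinations with points of $T_k(0)$ and $T_k(1)$.

	Take a basis $\ell_1,\ldots,\ell_q\in\C^*$ of $\R^q$. The function $\psi(v):=\sum_i\exp\ip{\ell_i}{v}$ is strictly convex, and $\psi(v-c)<\psi(v)$ for $c\in\C\setminus\{0\}$. Hence, its minimizer $v_k(t)$ over $T_k(t)$ is unique, continuous in $t$, and contained in $\Phi(x^k)$. We have $v_k(0)=z^k$ and, for a unit vector $\ell\in\intr\C^*$,
	\[
		\|v_k(1)-z^k\|\ge\ip{\ell}{z^k-w^k}\to\ip{\ell}{z-w}>0.
	\]
	For each small $r>0$ and all large $k$, we thus find $t_k$ with $\|v_k(t_k)-z^k\|=r$. Accumulation points of $v_k(t_k)$ lie in $\overline\Phi(x)\cap(z-\C)$ and have distance $r$ from $z$. So $(x,z)$ is not a jump point.
\end{proof}

\section{Coderivative estimates and optimality conditions}\label{sec:estimates}

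For $w\in L(\bar\omega)$, we introduce the cone of multipliers
\[
	\M(w):=\{(u,\lambda)\mid\lambda\in\C^*,\ \ip{\lambda}{\bar z-w}=0,\ u\in\Delta(w,\lambda)\}.
\]
For $R\subset L(\bar\omega)$, the jump term and the resulting bound are
\[
	\mathcal J(R):=\cone\bigcup_{w\in R}\M(w),\qquad
	\mathcal E(R):=\bigl(\M(\bar z)\cup(-\cone\M(\bar z))\bigr)-\mathcal J(R).
\]
The admissible arguments are described by
\begin{align*}
	\mathcal D&:=\{c\in\C\mid\|c\|=1,\ \exists(u,\lambda)\in\M(\bar z)\colon\lambda\neq0,\ \ip{\lambda}{c}=0\},\\
	\mathcal Z&:=\{z^*\in\R^q\mid\forall c\in\mathcal D\colon\ip{z^*}{c}>0\}.
\end{align*}
Note that $\intr\C^*\subset\mathcal Z$, and that $\mathcal Z=\R^q$ if and only if $\mathcal D=\emptyset$.

\subsection{Coderivative estimates via jump points}

\begin{lemma}\label{lem:uniform}
	Let $\Delta(\bar z,0)=\{0\}$ and $z^*\in\mathcal Z$. Then there is $\delta>0$ such that each $(x,w)\in\gph\Sigma$ with $\|(x,w)-\bar\omega\|\le\delta$ is an Aubin point, and $\ip{z^*}{c}\ge2\delta\|c\|$ holds for all $c$ critical at $(x,w)$.
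\end{lemma}
\begin{proof}
	The first property follows from (F4). Suppose that the second fails for all $\delta$. Then there are $(x^k,w^k)\to\bar\omega$, unit vectors $c^k\in\C$, $\lambda^k\in\Lambda$, and $u^k\in D^*\Sigma(x^k,w^k)(\lambda^k)$ with $\ip{\lambda^k}{c^k}=0$ and $\ip{z^*}{c^k}<2/k$. By (F4), $(u^k)$ is bounded. Passing to subsequences and using (F1) and \eqref{eq:chain}, we obtain $c\in\mathcal D$ with $\ip{z^*}{c}\le0$, a contradiction.
\end{proof}

We now state the basic estimate. Step~2 of its proof refines the domination argument of \cite{HMY}.

\begin{theorem}\label{thm:main}
	Let $\mathcal R\subset R\subset L(\bar\omega)$, and assume that
	\begin{equation}\label{eq:CQ}
		\forall w\in R\colon\ \Delta(w,0)=\{0\},\qquad\M(\bar z)\cap\mathcal J(R)=\{0\}.
	\end{equation}
	Then the following assertions hold for each $x^*\in D^*\widehat\Phi(\bar\omega)(z^*)$.
	\begin{enumerate}
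		\item If $z^*\in\intr\C^*$, then $(x^*,z^*)\in\M(\bar z)-\mathcal J(R)$.
		\item If $z^*\in\mathcal Z$ and $\Delta(\bar z,0)=\{0\}$, then $(x^*,z^*)\in\mathcal E(R)$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	First, $\bar z\notin R$. Otherwise, Lemma~\ref{lem:fermat} with $w=z=\bar z$ would produce a nonzero element of $\M(\bar z)\subset\mathcal J(R)$, contrary to \eqref{eq:CQ}.

	Choose $\omega^k=(x^k,z^k)\to\bar\omega$ in $\gph\widehat\Phi$ and $\nu^k=(x_k^*,-z_k^*)\in\widehat N_{\gph\widehat\Phi}(\omega^k)$ with $(x_k^*,z_k^*)\to(x^*,z^*)$. Below, $k$ is always large. There is $\delta>0$ such that
	\begin{equation}\label{eq:growth}
		\ip{z_k^*}{c}\ge\delta\|c\|.
	\end{equation}
	In case (a), this holds for all $c\in\C$. In case (b), we take $\delta$ from Lemma~\ref{lem:uniform}, and it holds for all $c$ considered there.

	\emph{Step 1: Separating the distant points.}
	Let $w\in\widehat\Phi(x^k)\cap(z^k-\C)$ be close to $z^k$. Then \eqref{eq:growth} applies to $c=z^k-w$, in case (b) by Lemma~\ref{lem:fermat}. Thus,
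	\[
		\ip{\nu^k}{(x^k,w)-\omega^k}\ge\delta\|w-z^k\|.
	\]
	As $\nu^k$ is a regular normal, $z^k$ is isolated in $\widehat\Phi(x^k)\cap(z^k-\C)$. Hence, either $L_k:=L(\omega^k)\setminus\{z^k\}$ is empty or $\omega^k$ is a jump point. The outer limit of the uniformly bounded sets $L_k$ therefore lies in $R$. By $\bar z\notin R$, \eqref{eq:CQ}, and (F4), there is $\rho>0$ such that, for large $k$ and all $w\in L_k$, we have $\|w-\bar z\|>\rho$ and $(x^k,w)$ is an Aubin point of $\Sigma$. We may also assume $\|z^k-\bar z\|<\rho$. Set
	\[
		\Sigma_0(x):=\{w\in\Sigma(x)\mid\|w-\bar z\|\le\rho\},\qquad
		\Sigma_1(x):=\{w\in\Sigma(x)\mid\|w-\bar z\|\ge\rho\},
	\]
	and $\theta_i:=\theta_{\Sigma_i}$. If $L_k=\emptyset$, then $\theta_1>0$ near $\omega^k$. Otherwise, $\theta_1(\omega^k)=0$ by Lemma~\ref{lem:fermat}, and Lemma~\ref{lem:merit} applies to $\Sigma_1$ at $\omega^k$. In case (b), it also applies to $\Sigma_0$ at $\omega^k$, because $\Sigma_0(x^k)\cap(z^k-\C)=\{z^k\}$. Near the points involved, $\gph\Sigma_i$ coincides with $\gph\Sigma$.

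	\emph{Step 2: Transferring the normal.}
	Let $H:=\gph\Sigma$ in case (a) and $H:=\{\theta_0=0\}$ in case (b). This set contains $\omega^k$ and is locally closed there. We claim that $\nu^k$ is a regular normal at $\omega^k$ to
	\[
		\Omega_k:=\{\omega\in H\mid\theta_1(\omega)>0\}\cup\{\omega^k\}.
	\]
	Fix $k$ and $\varepsilon\in(0,\delta)$. For $\omega=(x,z)\in H$ with $\theta_1(\omega)>0$, the set $L(\omega)$ is nonempty and contained in $\Sigma_0(x)$. Pick $w\in L(\omega)\cap\Phi(x)$. As $\omega\to\omega^k$, all accumulation points of $w$ lie in $\Sigma_0(x^k)\cap(z^k-\C)$, so $w\to z^k$. For $\omega$ near $\omega^k$, \eqref{eq:growth} applies to $c=z-w$; in case (b), this follows from $\theta_\Sigma(\omega)=0$ and Lemma~\ref{lem:fermat}. Since $(x,w)\in\gph\widehat\Phi$, we obtain, for $\omega$ near $\omega^k$,
	\begin{align*}
		\ip{\nu^k}{\omega-\omega^k}
		&=\ip{\nu^k}{(x,w)-\omega^k}-\ip{z_k^*}{z-w}\\
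		&\le\varepsilon\|(x,w)-\omega^k\|-\delta\|z-w\|
		\le\varepsilon\|\omega-\omega^k\|.
	\end{align*}
	This proves the claim.

	\emph{Step 3: A multiplier rule at $\omega^k$.}
	If $L_k=\emptyset$, Step~2 gives $\nu^k\in N_H(\omega^k)$. Otherwise, (F1) provides a $C^1$ function $h$ with $h(\omega^k)=0$, $\nabla h(\omega^k)=\nu^k$, and $h\le0$ on $\Omega_k$. Then $\max\{-h,-\theta_1\}$ is nonnegative on $H$ and vanishes at $\omega^k$. By (F2), some $\tau_k\in[0,1]$ satisfies
	\[
		\tau_k\nu^k\in N_H(\omega^k)-(1-\tau_k)\conv\partial\theta_1(\omega^k).
	\]
	With $Q(u,\eta):=(u,-\eta)$, this reads
	\begin{equation}\label{eq:rule}
		a^k=\tau_k(x_k^*,z_k^*)+(1-\tau_k)b^k,\qquad a^k\in QN_H(\omega^k),
	\end{equation}
	where $b^k\in\conv Q\partial\theta_1(\omega^k)$. For $L_k=\emptyset$, \eqref{eq:rule} holds with $\tau_k:=1$ and $b^k:=0$.

	\emph{Step 4: Passing to the limit.}
	We may assume that $\tau_k\to\tau$, and that $L_k$ is empty for all $k$ or for none. In the first situation, set $b:=0$. In the second, Carath\'eodory's theorem and Lemma~\ref{lem:merit} represent $b^k$ as a convex combination of $n+q+1$ pairs $(u,\lambda)$ as in \eqref{eq:pair}, with points $w\in L_k$. Along a subsequence, these points converge to elements of $R$. By \eqref{eq:CQ} and (F4), the pairs remain bounded. Thus, (F1) and \eqref{eq:chain} allow us to assume
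	\[
		b^k\to b\in\mathcal J(R)\cap(\R^n\times\Lambda).
	\]
	In both situations, $a^k\to a:=\tau(x^*,z^*)+(1-\tau)b$.

	In case (a), $Qa\in N_{\gph\Sigma}(\bar\omega)$, and the second component of $a$ lies in $\C^*$. Hence, $a\in\M(\bar z)$.

	In case (b), Lemma~\ref{lem:merit} gives $a^k=\alpha_k\tilde a^k$. Here, $\tilde a^k$ is a pair $(u,\lambda)$ with $\lambda\in\Lambda$ and $u\in D^*\Sigma(\omega^k)(\lambda)$ if $\alpha_k\ge0$, and a convex combination of such pairs if $\alpha_k<0$. The numbers $\alpha_k=\ip{a^k}{(0,e)}$ converge, so the same compactness argument shows $a\in\M(\bar z)\cup(-\cone\M(\bar z))$.

	Suppose that $\tau=0$. Then $a=b$ has its second component in $\Lambda$, which excludes $a\in-\cone\M(\bar z)$. Thus, $0\neq a\in\M(\bar z)\cap\mathcal J(R)$, contradicting \eqref{eq:CQ}. So $\tau>0$, and $(x^*,z^*)=(a-(1-\tau)b)/\tau$ has the asserted form.
\end{proof}

For $R=\emptyset$, condition \eqref{eq:CQ} is void, and we recover \eqref{eq:HM}.

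\begin{corollary}\label{cor:nojumps}
	In each situation of Proposition~\ref{prop:nojumps}, $D^*\widehat\Phi(\bar\omega)(z^*)\subset\Delta(\bar z,z^*)$ holds for all $z^*\in\intr\C^*$. If $\Delta(\bar z,0)=\{0\}$, then
	\[
		\forall z^*\in\mathcal Z\colon\quad D^*\widehat\Phi(\bar\omega)(z^*)\subset\{x^*\mid(x^*,z^*)\in\mathcal E(\emptyset)\}.
	\]
\end{corollary}

\subsection{Coderivative estimates for arbitrary arguments}

Set $\bar R:=L(\bar\omega)\setminus\{\bar z\}$. The following conditions involve only data at $\bar x$:
\begin{itemize}
	\item[(A)] $\Delta(w,0)=\{0\}$ for all $w\in L(\bar\omega)$,
	\item[(P)] each $(u,\lambda)\in\M(\bar z)$ with $\lambda\neq0$ satisfies $\lambda\in\intr\C^*$, i.e., $\mathcal D=\emptyset$,
	\item[(T)] $\M(\bar z)\cap\mathcal J(\bar R)=\{0\}$.
\end{itemize}
Condition (A) is the usual lower-level constraint qualification. By Lemmas~\ref{lem:fermat} and~\ref{lem:merit}, it makes $\theta_\Sigma$ continuous near $\bar\omega$ with $\theta_\Sigma(\bar\omega)=0$. So $\gph\Pw=\gph\Sigma\cap\{\theta_\Sigma\ge0\}$ contains $\bar\omega$ and is locally closed there. For $\C=\R^q_+$, (P) says that all nonzero KKT weight vectors at $\bar z$ are strictly positive. The transversality condition (T) is trivial if $\bar z\in\Phi(\bar x)$.

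\begin{theorem}\label{thm:all}
	Let \textup{(A)}, \textup{(P)}, and \textup{(T)} hold.
	\begin{enumerate}
		\item For each $z^*\in\R^q$, we have
		\begin{equation}\label{eq:all}
			D^*\widehat\Phi(\bar\omega)(z^*)\subset\{x^*\mid(x^*,z^*)\in\mathcal E(\bar R)\}.
		\end{equation}
		\item If $\M(w)$ is a ray for each $w\in L(\bar\omega)$, then \eqref{eq:all} holds with equality.
		\item If $\bar z\in\Phi(\bar x)$, then the graphs of $\Phi$, $\overline\Phi$, and $\Pw$ coincide near $\bar\omega$, and these mappings have the Aubin property at $\bar\omega$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	By (P), $\mathcal Z=\R^q$. Lemma~\ref{lem:uniform} with $z^*=0$ and Lemma~\ref{lem:fermat} give $\delta>0$ such that
	\begin{equation}\label{eq:isolated}
		(x,z)\in\cl\gph\Pw,\quad w\in L(x,z),\quad\|(x,w)-\bar\omega\|\le\delta\quad\Longrightarrow\quad w=z.
	\end{equation}
	Hence, $\mathcal R\subset\bar R$, and (a) follows from Theorem~\ref{thm:main}(b).

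	To prove (b), fix $w\in L(\bar\omega)$, and let $(u_w,\lambda_w)$ with $\lambda_w\in\Lambda$ generate $\M(w)$. For small $\rho>0$, consider
	\[
		S(x):=\{v+\|v-w\|^2e\mid v\in\Sigma(x),\ \|v-w\|\le\rho\}.
	\]
	Then $\theta_S\ge\theta_\Sigma$, $\theta_S(\bar\omega)=0$, and $S(\bar x)\cap(\bar z-\C)=\{w\}$. Near $w$, the map $v\mapsto v+\|v-w\|^2e$ is a diffeomorphism whose derivative at $w$ is the identity, so $D^*S(\bar x,w)=D^*\Sigma(\bar x,w)$. By Lemma~\ref{lem:merit} and (F2), $\theta_S$ is differentiable at $\bar\omega$ with gradient $(u_w,-\lambda_w)$. Since $\theta_S\ge0$ on $\gph\widehat\Phi$ near $\bar\omega$, we find
	\[
		-(u_w,-\lambda_w)\in\widehat N_{\gph\widehat\Phi}(\bar\omega).
	\]
	Next, take $S(x):=\{v\in\Sigma(x)\mid\|v-\bar z\|\le\delta\}$. By \eqref{eq:isolated}, $S(\bar x)\cap(\bar z-\C)=\{\bar z\}$, so $\theta_S$ is differentiable at $\bar\omega$ with gradient $(u_{\bar z},-\lambda_{\bar z})$. As $\theta_S\le0$ on $\gph\Sigma$ near $\bar\omega$, this gradient is a regular normal as well. Convexity of the regular normal cone gives (b).

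	In (c), $L(\bar\omega)=\{\bar z\}$, so all points of $L(\omega)$ tend to $\bar z$ as $\omega\to\bar\omega$. By \eqref{eq:isolated}, $\cl\gph\Pw$ and $\gph\Phi$ coincide near $\bar\omega$. By (A) and pointedness of $\C^*$, $(x^*,0)\in\mathcal E(\emptyset)$ implies $x^*=0$. Now (a) and (F4) yield the Aubin property.
\end{proof}

For $q=1$, conditions (P) and (T) are automatic. Then \eqref{eq:all} with $z^*=\pm1$ is the familiar pair of estimates for $\partial\varphi$ and $\partial(-\varphi)$, where $\varphi$ is the optimal value function, see \cite{DDM}.

\begin{example}
	In Example~\ref{ex:counter}, $\M(\bar z)=\R_+(0,1,1)$ and $\M((-1,0))=\R_+(1,0,1)$, and \textup{(A)}, \textup{(P)}, \textup{(T)} hold. Moreover, $f(0,y)\in\Phi(0)$ for $y\in(0,2]$, so $\bar\omega\in\gph\overline\Phi$. Theorem~\ref{thm:all}(b) gives
	\[
		D^*\Pw(\bar\omega)(z^*)=D^*\overline\Phi(\bar\omega)(z^*)=
		\begin{cases}\{z_2^*-z_1^*\}&z_2^*\le z_1^*,\\ \emptyset&z_2^*>z_1^*.\end{cases}
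	\]
\end{example}

The graph of a frontier mapping has dimension at most $n+q-1$ in the semialgebraic setting. The next result shows that our assumptions can only fail on a set of smaller dimension.

\begin{proposition}\label{prop:generic}
	Let $\C$ be polyhedral, let $f$ be $C^1$ and semialgebraic, and let $\gph\Gamma$ be compact and semialgebraic. Outside a semialgebraic set of dimension at most $n+q-2$, each $\bar\omega\in\gph\overline\Phi$ belongs to $\gph\Phi$ and satisfies \textup{(A)}, \textup{(P)}, and \textup{(T)}.
\end{proposition}
\begin{proof}
	Set $P(x,y):=(x,f(x,y))$. There are finite semialgebraic Whitney stratifications of $\gph\Gamma$ and $\gph\Sigma$ such that $\gph\Phi$ is a union of strata and $P$ maps each stratum submersively onto a stratum, see \cite[4.8]{DM}. Regular normals to $\gph\Gamma$ are orthogonal to the stratum through their base point. By Whitney's condition (a), so are limiting normals. Now $u\in\Delta(\bar z,\lambda)$ means that
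	\[
		P'(\bar x,y)^\top(u,-\lambda)\in N_{\gph\Gamma}(\bar x,y)
	\]
	for some $y\in\Gamma(\bar x)$ with $f(\bar x,y)=\bar z$. Hence, $(u,-\lambda)$ is orthogonal to the stratum through $\bar\omega$.

	The set $\gph\Phi$ contains no segment with direction $(0,c)$, $c\in\C\setminus\{0\}$. So its dimension is at most $n+q-1$, and that of $\gph\overline\Phi\setminus\gph\Phi$ is at most $n+q-2$. We discard the latter set and all strata of dimension at most $n+q-2$. For each remaining stratum $T\subset\gph\Phi$ and each of the finitely many generators $c\neq0$ of $\C$, we also discard the points where $(0,c)$ is tangent to $T$. This semialgebraic set has empty interior in $T$, since an integral curve of the constant field $(0,c)$ would be a segment in $T$. Its dimension is thus at most $n+q-2$.

	At each remaining point, any nonzero $(u,\lambda)\in\M(\bar z)$ yields a vector $(u,-\lambda)$ spanning the normal line of $T$. Therefore, $\ip{\lambda}{c}>0$ for all generators $c$. As $\bar R=\emptyset$, this gives (A), (P), and (T).
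\end{proof}

\subsection{Sharpness}

Let (A) hold. By a \emph{comparison problem}, we mean a problem with objective $\tilde f(x,y):=y$ and a constraint mapping $\widetilde\Gamma\colon\R^n\tto\R^q$ with compact graph such that, in obvious notation,
\[
	\bar z\in\tPw(\bar x),\qquad\widetilde L(\bar\omega)\subset L(\bar\omega),\qquad
	\widetilde\Delta(w,\lambda)\subset\Delta(w,\lambda)\quad\forall w\in\widetilde L(\bar\omega),\ \lambda\in\R^q.
\]
Such a problem inherits (A), so $\gph\tPw$ is locally closed at $\bar\omega$. Let $E(z^*)$ be the union of the sets $D^*\tPw(\bar\omega)(z^*)$ over all comparison problems. The right-hand sides of \eqref{eq:HM} and \eqref{eq:all} depend monotonically on the first-order data $L(\bar\omega)$ and $\Delta$. Every generally valid bound of this kind must contain $E(z^*)$.

\begin{theorem}\label{thm:sharp}
	Let \textup{(A)} hold.
	\begin{enumerate}
		\item If \textup{(P)} and \textup{(T)} hold, then $E(z^*)=\{x^*\mid(x^*,z^*)\in\mathcal E(\bar R)\}$ for all $z^*\in\R^q$.
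		\item If \textup{(P)} or \textup{(T)} fails, then a single comparison problem satisfies $D^*\tPw(\bar\omega)(z^*)=\R^n$ for all $z^*\in\R^q$.
		\item For each $z^*\notin\mathcal Z$, there is a convex comparison problem for which the coderivatives of all three frontier mappings at $\bar\omega$ take the value $\R^n$ at $z^*$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	We may assume $\bar\omega=0$. Two constructions will be used.

	\emph{Unions of balls.}
	Take finitely many $w_i\in L(0)$, at least one of them zero, and unit vectors $(u_i,\lambda_i)\in\M(w_i)$. Set $\nu_i:=(u_i,-\lambda_i)$, and let $B_i$ be the closed ball with radius $r_i>0$ and center $(0,w_i)-r_i\nu_i$. Thus,
	\[
		(0,w_i)+\omega\in B_i\quad\Longleftrightarrow\quad\ip{\nu_i}{\omega}\le-\|\omega\|^2/(2r_i).
	\]
	Choose the radii so small that $(0,w_j)\notin B_i$ for $w_j\neq w_i$, and let $\gph\widetilde\Gamma:=\bigcup_iB_i$. If $(0,v)\in B_i$ and $v\neq w_i$, then $\ip{\lambda_i}{v}>\ip{\lambda_i}{w_i}=0$, so $v\notin-\C$. Hence, $\widetilde L(0)$ consists of the points $w_i$. Each limiting normal to a finite union of closed sets is normal to one of them, so this is a comparison problem.

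	For $\omega=(x,z)\in\gph\tPw$, the point $(x,z+w_i)$ is not interior to $B_i$. Otherwise, $z+w_i-te$ would lie in $\widetilde\Gamma(x)\cap(z-\intr\C)$ for small $t>0$. Therefore,
	\begin{equation}\label{eq:outside}
		\forall\omega\in\gph\tPw\colon\quad\ip{\nu_i}{\omega}\ge-\|\omega\|^2/(2r_i),
	\end{equation}
	and each $-\nu_i$ is a regular normal to $\gph\tPw$ at $0$. If $i=0$ is the only index with $w_i=0$, then
	\begin{equation}\label{eq:inside}
		\ip{\nu_0}{\omega}\le-\|\omega\|^2/(2r_0)
	\end{equation}
	holds on $\gph\tPw$ near $0$, and $\nu_0$ is a regular normal, too.

	We can now prove (a). Comparison problems inherit (P) and (T), so Theorem~\ref{thm:all} gives the inclusion $\subset$. Conversely, write a given element of $\mathcal E(\bar R)$ as a combination of pairs $(u_i,\lambda_i)$ as above. If no pair from $\M(0)$ occurs, add one with coefficient zero; it exists by Lemma~\ref{lem:fermat}. For an element of $\M(0)-\mathcal J(\bar R)$, we use exactly one pair with $w_i=0$. Convexity of the regular normal cone yields the inclusion $\supset$.

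	If (T) fails, we can arrange $\nu_0=\sum_{i\ge1}\alpha_i\nu_i$ with $w_0=0$, and with $w_i\neq0$ and $\alpha_i>0$ for $i\ge1$. Choose $r_0$ so small that $1/r_0>\sum_{i\ge1}\alpha_i/r_i$. Then \eqref{eq:outside} and \eqref{eq:inside} force $\omega=0$. So the origin is isolated in $\gph\tPw$, and every vector is normal there. This proves (b) in this case.

	\emph{Smooth epigraphs.}
	Let $c\in\mathcal D$, and choose $(u,\lambda)\in\M(0)$ with $\|\lambda\|=1$ and $\ip{\lambda}{c}=0$. Write $z=s\lambda+v$ with $v\in\lambda^\perp$. Let $G\colon\R^n\times\lambda^\perp\to\R_+$ be a $C^1$ function such that $G(0,v)=0$ if and only if $v=0$. Let $\gph\widetilde\Gamma$ consist of the points in the closed unit ball with
	\begin{equation}\label{eq:epi}
		s\ge\ip{u}{x}+G(x,v).
	\end{equation}
	Then $\widetilde L(0)=\{0\}$ and $N_{\gph\widetilde\Gamma}(0)=\R_+(u,-\lambda)$, so this is a comparison problem. Near the origin, points of $\gph\tPw$ satisfy \eqref{eq:epi} with equality. They also satisfy
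	\begin{equation}\label{eq:monotone}
		\forall\beta\in(0,1/2)\colon\quad G(x,v-\beta c)\ge G(x,v),
	\end{equation}
	since otherwise $z-\beta c$ would be interior to $\widetilde\Gamma(x)$. Put $x^k:=(1/(k\pi),0,\ldots,0)$, $z^k:=\ip{u}{x^k}\lambda$, and $\omega^k:=(x^k,z^k)$. In both choices below, $G(x^k,0)=0$. Thus, for large $k$, $z^k$ minimizes $\ip{\lambda}{\cdot}$ over $\widetilde\Gamma(x^k)$, and $\omega^k\in\gph\tPw$.

	Suppose that (P) fails, so that some $c\in\mathcal D$ exists. Write $v=tc+v'$ with $v'\perp c$, and take
	\[
		G(x,v):=\exp(t)\Bigl(x_1^4\sin^2(1/x_1)+\sum_{j\ge2}x_j^2+\|v'\|^2+t^2(t+\|x\|^2)^2\Bigr),
	\]
	where the first summand is zero for $x_1=0$. The bracket is invariant under $t\mapsto-t-\|x\|^2$, and this substitution decreases $t$ near $\omega^k$. By \eqref{eq:monotone}, the bracket vanishes at all points of $\gph\tPw$ near $\omega^k$. Hence, $\omega^k$ is isolated in $\gph\tPw$ for large $k$. Since $\omega^k\to0$, every vector is a limiting normal at $0$. This completes (b).

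	For (c), choose $c\in\mathcal D$ with $\ip{z^*}{c}\le0$. Let $((a^k,b^k))$ be a dense sequence in $\{(a,b)\in\R^n\times\lambda^\perp\mid\ip{b}{c}>0\}$. Let $\chi_k\ge0$ be smooth functions on $\R^n$, equal to $1$ near $x^k$, whose supports are compact, pairwise disjoint, and avoid $0$. Take
	\[
		G(x,v):=\|v\|^4+\sum_k\varepsilon_k\chi_k(x)\ell_k(x,v)^2,\qquad
		\ell_k(x,v):=\ip{a^k}{x-x^k}+\ip{b^k}{v},
	\]
	with $\varepsilon_k>0$ so small that the series and its derivative converge locally uniformly. Each set $\widetilde\Gamma(x)$ is convex. The minimizer $z^k$ is unique, so $\omega^k$ lies in the graphs of all three frontier mappings. On $\cl\gph\tPw$ near $\omega^k$, \eqref{eq:monotone} and equality in \eqref{eq:epi} give
	\[
		2\varepsilon_k\ip{b^k}{c}\ell_k(x,v)\le-4\|v\|^2\ip{v}{c},\qquad
		\ip{(u,-\lambda)}{\omega-\omega^k}=-G(x,v).
	\]
	Both right-hand sides are $o(\|\omega-\omega^k\|)$, and $\ell_k(x,v)=\ip{(a^k,b^k)}{\omega-\omega^k}$. Thus, all vectors in $(a^k,b^k)+\R(u,-\lambda)$ are regular normals to the three graphs at $\omega^k$. Given $x^*\in\R^n$, write
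	\[
		(x^*,-z^*)=(a,b)+\ip{z^*}{\lambda}(u,-\lambda).
	\]
	Then $b\in\lambda^\perp$ and $\ip{b}{c}=-\ip{z^*}{c}\ge0$, so a subsequence of $((a^k,b^k))$ converges to $(a,b)$. Hence, $(x^*,-z^*)$ is a limiting normal to each of the three graphs at $0$.
\end{proof}

By (a) and (b), neither the bound \eqref{eq:all} for $\Pw$ nor the conditions (P) and (T) can be improved in this class of estimates. By (c), the set $\mathcal Z$ in Theorem~\ref{thm:main} and Corollary~\ref{cor:nojumps} cannot be enlarged, even for convex problems. The second construction in (b) also shows that \eqref{eq:HM} may fail at points of $\gph\Phi$.

\subsection{Necessary optimality conditions}

As all arguments are now admissible, we can follow the route proposed in \cite{LZ}, which rests on a calmness-type qualification condition.

\begin{corollary}\label{cor:NOC}
	Let $\widehat\Phi\in\{\overline\Phi,\Pw\}$, let $f$ and $F$ be $C^1$, and let $(\bar x,\bar y)$ be feasible to \eqref{eq:VFR}. Assume \textup{(A)}, \textup{(P)}, and \textup{(T)} for $\bar z:=f(\bar x,\bar y)$. With
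	\[
		g(x,y):=\bigl(x,(x,y),(x,f(x,y))\bigr),\qquad D:=X\times\gph\Gamma\times\gph\widehat\Phi,
	\]
	assume that $\dist(\cdot,g^{-1}(D))\le\kappa\dist(g(\cdot),D)$ near $(\bar x,\bar y)$ for some $\kappa>0$. Then $N_{g^{-1}(D)}(\bar x,\bar y)$ is contained in
	\[
		\bigl\{(x^*,0)-f'(\bar x,\bar y)^\top z^*\bigm|(x^*,z^*)\in\mathcal E(\bar R)\bigr\}+N_{\gph\Gamma}(\bar x,\bar y)+N_X(\bar x)\times\{0\}.
	\]
	If $(\bar x,\bar y)$ is locally weakly efficient for \eqref{eq:VFR}, this set contains $-F'(\bar x,\bar y)^\top\mu$ for some $\mu\in\mathcal K^*\setminus\{0\}$.
\end{corollary}
\begin{proof}
	The set $D$ is locally closed at $g(\bar x,\bar y)$. By \cite[Theorem~4.1]{HJO}, the error bound implies $N_{g^{-1}(D)}(\bar x,\bar y)\subset g'(\bar x,\bar y)^\top N_D(g(\bar x,\bar y))$, and we insert \eqref{eq:all}. A locally weakly efficient point locally minimizes $\xi_{\mathcal K}(F(\cdot)-F(\bar x,\bar y))$ on $g^{-1}(D)$, where $\xi_{\mathcal K}$ is the Gerstewitz functional of $\mathcal K$. So (F2) and the chain rule provide $\mu$.
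\end{proof}

For $X=\R^n$, the first assertion is a coderivative estimate for the solution mapping $x\mapsto\{y\in\Gamma(x)\mid f(x,y)\in\widehat\Phi(x)\}$, which is denoted by $\overline\Psi$ or $\Psi_{\textup{w}}$ in \cite{HM}.

\section{Conclusions}\label{sec:conclusions}

For nonconvex problems, the coderivatives of $\Pw$ and $\overline\Phi$ depend on multipliers at points which dominate the reference point. Including these multipliers corrects \cite[Theorem~4.4]{HM} and provides the estimates for $\overline\Phi$ asked for there. Under the constraint qualification (A), the picture for $\Pw$ is complete: either (P) and (T) hold and \eqref{eq:all} is the best monotone first-order estimate for every argument, or no nontrivial estimate of this kind exists.

Two questions remain open. We have not decided whether Theorem~\ref{thm:sharp}(b) extends to $\overline\Phi$. Furthermore, arguments outside $\mathcal Z$ require more than first-order information. For convex problems, \cite[Theorem~4.8]{HM} encodes such information implicitly, and an explicit second-order counterpart for nonconvex problems would be of interest.

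\end{document}
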